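\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\p}{\mathbf p}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal C}
\newcommand{\tO}{\widetilde O}
\newcommand{\argmin}{\mathop{\rm argmin}}

\title{\bf Near-Optimal Deterministic Hessian Reuse\\ for Every Stability Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

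\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how Hessian evaluations can be traded for gradient evaluations in convex composite optimization. The smooth part is any convex $C^2$ function with Lipschitz gradient, and scaled proximal mappings of the regularizer are assumed to be available. The trade-off is governed by a modulus that measures the local stability of the Hessian. One method, which does not know this modulus, is near-optimal among deterministic methods in high dimension for every modulus. The main new case is that of $M$-quasi-self-concordant functions, which covers $\ell_1$-regularized logistic and Poisson regression. Their Hessians can change by a factor $e^{MR}$ over the distance $R$ to a solution, yet logarithmically many Hessians and $\tO(1+MR)$ gradients give linear convergence. If a Hessian costs $n$ gradients, the total cost falls from $\tO(n+n(MR)^{2/3})$ to $\tO(n+n^{1/3}(MR)^{2/3})$.
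\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the composite problem
\begin{equation}\label{prob:main}
\min_{\x\in\br^d}\ F(\x)=f(\x)+r(\x),
\end{equation}
in which $f$ is convex and twice continuously differentiable, and $r$ is proper, closed and convex. In model predictive control, $r$ encodes the constraints. In sparse regression, $f$ is a logistic or Poisson loss and $r$ is a multiple of the $\ell_1$-norm.

Suppose that $\nabla f$ is $\ell$-Lipschitz and that a solution lies within distance $R$ of the starting point. Accelerated proximal gradient methods reach accuracy $\eps$ in $O(R\sqrt{\ell/\eps})$ steps~\cite{BT,Tseng}. Proximal Newton-type methods~\cite{LSS} can need far fewer steps, but each step forms and factors a Hessian. Adler, Hu and Lin~\cite{AHL} asked how these costs can be balanced. Following Shamanskii~\cite{Sham}, they kept each Hessian for $n$ steps and proved local convergence of order $\sqrt[n]{n+1}$, assuming a Lipschitz Hessian that is invertible at the solution. Their analysis gives no rate away from the solution. There the case for reuse is least clear, since the curvature of a logistic or Poisson loss changes exponentially with distance. This leads to the following question.
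\begin{quote}
\textit{From an arbitrary starting point, and however the curvature varies, how many Hessians and how many gradients does problem~\eqref{prob:main} require?}
\end{quote}

We answer it for deterministic methods, up to logarithmic factors. Let $\omega_f(s)$ be the least $\nu\ge0$ such that $\nabla^2f(\y)\preceq3\nabla^2f(\x)+\nu I$ whenever $\|\x-\y\|\le s$. Charge $1$ for a gradient and $n$ for a Hessian, and define
\begin{equation}\label{eq:C}
\CC(\omega)=\inf_{s>0}\Big\{n^{1/3}(R/s)^{2/3}+R\sqrt{\omega(s)/\eps}\Big\}.
\end{equation}
We give a method that reaches accuracy $\eps$ at cost $\tO(n+\CC(\omega_f))$. It uses scaled proximal mappings of $r$, as in~\cite{AHL}. It does not need to know $\omega_f$, and $\ell$ enters its cost only through a logarithm. Conversely, take any nondecreasing $\omega\le\ell$. In high dimension, no deterministic method that pays for at least one Hessian improves on $n+\CC(\omega)$ by more than a logarithmic factor over the class $\omega_f\le\omega$.

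The upper bound rests on a consequence of convexity. Along a segment inside a sublevel set, the Hessian at an interior point is at most a constant times the Hessian at an endpoint, plus a term proportional to the optimality gap. The length of the segment plays no role. The estimate degrades near the far endpoint, and averaging logarithmically many gradients along the segment repairs this. One Hessian then remains a good preconditioner until the gap has fallen by a constant factor.

\textbf{Related works:} Global rates with reused Hessians were established by Doikov, Chayti and Jaggi~\cite{DCJ} and improved in~\cite{ABSZ,CLLZ}. For convex functions with Lipschitz Hessian, Zhang, Chen, Liu and Zhang~\cite{ZCLZ} proved that the complexity is $n+n^{1/7}\eps^{-2/7}$ up to logarithms. This is the case $\omega(s)=\rho s$ of~\eqref{eq:C}, and we do not claim it as new. Our lower bound adapts their block zero-chain idea, which follows the chain constructions of~\cite{NY,ASS}. A term like the second one in~\eqref{eq:C} also occurs with inexact Hessians~\cite{CLLLZ}.

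Quasi-self-concordance is due to Bach~\cite{Bach}, and multiplicative Hessian stability was studied in~\cite{KSJ,Ball}. For $M$-quasi-self-concordant functions, regularized Newton methods take $\tO(1+MR)$ steps and accelerated ones take $\tO(1+(MR)^{2/3})$ steps~\cite{Ball,Doikov}, each with a new Hessian. We know of no earlier bound for this class in which reuse saves more than logarithmic factors.

Our algorithms use several known components. These are the accelerated step of~\cite{AT,Tseng}, continuation in a ridge parameter as in~\cite{MBR}, and the outer loop of Monteiro and Svaiter~\cite{MS}. For $\ell_p$ regression, Bubeck, Cohen, Lee and Li~\cite{BCLL} already combined continuation with one preconditioner per stage.

\textbf{Organization:} Section~\ref{sec:prelim} fixes the assumptions and the cost model. Section~\ref{sec:alg} describes the methods, and Section~\ref{sec:results} states the upper and lower bounds. Section~\ref{sec:app} applies them to two regression models, and Section~\ref{sec:concl} lists what remains open. The theorems are proved in the appendix.

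\section{Preliminaries}\label{sec:prelim}
\textbf{Notation:} Vectors are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\x\|_B=\sqrt{\x^\top B\x}$. Constants in $O(\cdot)$ are absolute. We put
\[
\Lambda=\lceil\log_2(4\ell R^2/\eps)\rceil ,
\]
and $\tO(X)$ stands for $O(\Lambda^2X\log(2X))$.

\textbf{Objectives in convex composite optimization:} We are given a starting point $\x_0$ and positive numbers $\ell,R,\eps$. We take $\eps\le\ell R^2$, which can be arranged by increasing $\ell$.

\begin{definition}
A point $\x$ is an $\eps$-solution if $F(\x)-\min F\le\eps$.
\end{definition}

\begin{assumption}\label{as:f}
$f$ is $C^2$ with $0\preceq\nabla^2f(\x)\preceq\ell I$ on $\br^d$, the function $r$ is proper, closed and convex, and $F$ has a minimizer $\x^*$ with $\|\x_0-\x^*\|\le R$.
\end{assumption}

\begin{assumption}\label{as:r}
Values of $r$ are available. So is the scaled proximal mapping $\argmin_\y\{r(\y)+\frac12\|\y-\x\|_B^2\}$, for every $\x$ and every $B\succ0$.
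\end{assumption}

We assume neither a Lipschitz Hessian nor strong convexity. The regularity of $f$ enters through the following quantity.

\begin{definition}
The \emph{stability modulus} $\omega_f(s)$ is the least $\nu\ge0$ such that
\begin{equation}\label{eq:stable}
\nabla^2f(\y)\preceq3\nabla^2f(\x)+\nu I\qquad\text{whenever }\|\x-\y\|\le s .
\end{equation}
We call $f$ \emph{$M$-quasi-self-concordant} if $\nabla^2f(\y)\preceq e^{M\|\x-\y\|}\nabla^2f(\x)$ for all $\x,\y$.
\end{definition}

The modulus is nondecreasing and at most $\ell$. If $f$ is $M$-quasi-self-concordant, then $\omega_f(1/M)=0$. If $\|\nabla^2f(\x)-\nabla^2f(\y)\|\le\rho\|\x-\y\|^\alpha$ for all $\x,\y$, then $\omega_f(s)\le\rho s^\alpha$.

\begin{definition}
Fix an integer $n\ge1$. A run with $N$ evaluations of $(f,\nabla f)$ and $K$ evaluations of $\nabla^2f$ has \emph{cost} $N+nK$.
\end{definition}

The schedule of~\cite{AHL} allows one gradient per iteration and one Hessian every $n$ iterations. A run of cost $W$ fits into at most $W+n$ such iterations, by waiting for each Hessian. Conversely, $T$ such iterations cost at most $2T+n$. Our methods use one matrix factorization per Hessian and at most one proximal mapping per gradient, so their cost also bounds the number of these operations.

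\section{Algorithm}\label{sec:alg}
The methods in this section take parameters $s>0$ and $\nu\ge\omega_f(s)$. Theorem~\ref{thm:main} removes the need to know them. For a center $\z$ and a weight $\lambda>0$, write
\[
P_\lambda(\x)=F(\x)+\tfrac\lambda2\|\x-\z\|^2,\qquad
\p_\lambda=\argmin P_\lambda,\qquad D_\lambda=\|\p_\lambda-\z\| .
\]

\subsection{Averaged proximal Shamanskii method}
A \emph{cycle} evaluates one Hessian, at an anchor $\w$, and then takes accelerated proximal steps in a fixed metric. Each step replaces the gradient by an average of $J$ gradients on the segment from $\w$ to the current point. The nodes and weights are
\begin{equation}\label{eq:nodes}
c_j=1-2^{-j},\qquad \pi_j=\frac{54^{-j}}{\sum_{i=1}^J54^{-i}},\qquad j=1,\dots,J .
\end{equation}
The input $\varrho$ is a promise that $P_\lambda(\w)-\min P_\lambda\le\lambda\varrho^2$. The cycle improves this bound by the factor $3/4$. We have not tried to optimize the numerical constants.

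\begin{algorithm}[ht]
\caption{$\textsc{Cycle}(\z,\lambda,\w,\varrho)$}\label{alg:cycle}
\begin{algorithmic}
\STATE Set $\tau=1+\varrho/s+\sqrt{\nu/\lambda}$, \ $T=\lceil10^5\tau\rceil$, \ $\theta=6/T$, \ $J=\lceil\log_2(6\tau)\rceil$, \ $L=4\cdot10^6$.
\STATE Obtain $H$ with $\nabla^2f(\w)\preceq H\preceq2\nabla^2f(\w)$. Set $B=H+\lambda\tau^2I$ and factor $\theta LB+\lambda I$.
\STATE Set $\x_0=\bv_0=\w$ (these iterates are local to the cycle).
\FOR{$t=0,\dots,T-1$}
\STATE $\bu_t=(1-\theta)\x_t+\theta\bv_t$ \ and \ $\g_t=\sum_{j=1}^J\pi_j\nabla f(\w+c_j(\bu_t-\w))$.
\STATE $\bv_{t+1}=\argmin_\x\{\g_t^\top\x+r(\x)+\frac\lambda2\|\x-\z\|^2+\frac{\theta L}2\|\x-\bv_t\|_B^2\}$.
\STATE $\x_{t+1}=(1-\theta)\x_t+\theta\bv_{t+1}$.
\ENDFOR
\STATE \textbf{Output:} $(\w+\bar\x)/2$, where $\bar\x=\frac1T\sum_{t=0}^{T-1}\x_t$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cont} minimizes $P_\lambda$ by starting from a large weight and halving it repeatedly. It begins and ends with the proximal gradient step
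\[
S_\mu(\w)=\argmin_\x\big\{\nabla f(\w)^\top\x+r(\x)+\tfrac\mu2\|\x-\z\|^2+\tfrac\ell2\|\x-\w\|^2\big\},\qquad\mu\ge0 .
\]

\begin{algorithm}[ht]
\caption{Averaged proximal Shamanskii method}\label{alg:cont}
\begin{algorithmic}
\STATE \textbf{Input:} $\z\in\br^d$ and $\lambda>0$. Set $\w=\z$.
\IF{$\lambda<4\ell$}
\STATE Set $h=\lceil\log_2(4\ell/\lambda)\rceil$, $\mu=4\ell$ and $\w=S_\mu(\z)$. If $\w=\z$, return $(\z,\mathbf 0)$.
\FOR{$i=1,\dots,h$}
\STATE $\mu\leftarrow\max\{\mu/2,\lambda\}$ \ and \ $\varrho\leftarrow4\|\w-\z\|$.
\STATE Repeat $20$ times ($20+5h$ times if $i=h$): \ $\w\leftarrow\textsc{Cycle}(\z,\mu,\w,\varrho)$, \ $\varrho\leftarrow\sqrt{3/4}\,\varrho$.
\ENDFOR
\ENDIF
\STATE \textbf{Output:} $\x=S_\lambda(\w)$ and $\g=\nabla f(\x)-\nabla f(\w)-\ell(\x-\w)-\lambda(\x-\z)$.
\end{algorithmic}
\end{algorithm}

\subsection{Accelerated proximal Shamanskii method}
When more Hessians are affordable, we call Algorithm~\ref{alg:cont} inside an accelerated proximal point loop. An integer $k\ge2$ sets the balance. The number of calls grows in proportion to $k$, while the sum of the distances $D_\lambda$ over all calls is bounded in proportion to $1/\sqrt k$.

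\begin{algorithm}[ht]
\caption{Accelerated proximal Shamanskii method}\label{alg:acc}
\begin{algorithmic}
\STATE \textbf{Input:} $\x_0$ and $k\ge2$. Set $\x_1=S_0(\x_0)$, $\bv_1=\x_0$, $A_1=1/\ell$ and $t=1$.
\WHILE{$A_t<R^2/\eps$}
\STATE $A_{t+1}=kA_t/(k-1)$, \ $\lambda_t=k^2/A_{t+1}$ \ and \ $\z_t=\x_t+(\bv_t-\x_t)/k$.
\STATE Let $(\x_{t+1},\g_{t+1})$ be the output of Algorithm~\ref{alg:cont} on $(\z_t,\lambda_t)$.
\STATE $\bv_{t+1}=\bv_t-(A_{t+1}/k)\g_{t+1}$ \ and \ $t\leftarrow t+1$.
\ENDWHILE
\STATE \textbf{Output:} $\x_t$.
\end{algorithmic}
\end{algorithm}

\section{Convergence results}\label{sec:results}
The first theorem shows what can be done with logarithmically many Hessians.

\begin{theorem}\label{thm:few}
Let Assumptions~\ref{as:f} and~\ref{as:r} hold, let $\nu\ge\omega_f(s)$, and put $\Gamma=1+R/s+R\sqrt{\nu/\eps}$. Algorithm~\ref{alg:cont} with $\z=\x_0$ and $\lambda=\eps/R^2$ returns an $\eps$-solution. It uses at most $25\Lambda$ Hessians, $O(\Lambda\Gamma)$ scaled proximal mappings and $O(\Lambda\Gamma\log(2\Gamma))$ gradients.
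\end{theorem}

\begin{remark}
For an $M$-quasi-self-concordant $f$, take $s=1/M$ and $\nu=0$. The method then converges linearly, in $O((1+MR)\Lambda)$ proximal steps. Up to logarithms, this is the step count of the regularized Newton method~\cite{Doikov}. The bound on the number of Hessians no longer depends on $M$.
\end{remark}

The second theorem gives the rest of the trade-off.

\begin{theorem}\label{thm:trade}
Let Assumptions~\ref{as:f} and~\ref{as:r} hold, let $\nu\ge\omega_f(s)$, and for an integer $k\ge2$ put
\[
\Gamma_k=k+\frac{R}{s\sqrt k}+R\sqrt{\frac\nu\eps}.
\]
Algorithm~\ref{alg:acc} returns an $\eps$-solution. It uses at most $25k\Lambda^2$ Hessians, $O(\Lambda^2\Gamma_k)$ scaled proximal mappings and $O(\Lambda^2\Gamma_k\log\Gamma_k)$ gradients.
\end{theorem}

We turn to the lower bound. It places no restriction on the query points, the timing of the Hessians, or the computation between queries.

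\begin{theorem}\label{thm:lower}
Let $N\ge K\ge1$ be integers, let $d\ge9N$, and let $\nu,R>0$. Put $M=2300\,N\sqrt K\log_2(2N)/R$. Consider any deterministic method that evaluates $(f,\nabla f)$ at most $N$ times and $\nabla^2f$ at most $K$ times. There is an $M$-quasi-self-concordant $C^2$ function $f$ on $\br^d$, with $0\preceq\nabla^2f\preceq\nu I$ and a minimizer of norm at most $R$, on which the output $\hat\x$ of the method satisfies
\[
f(\hat\x)-\min f\ \ge\ \frac{\nu R^2}{2300\,N^2}.
\]
\end{theorem}

The hard function has modulus $0$ up to the radius $1/M$ and at most $\nu$ beyond it. It can therefore be placed under any prescribed modulus, which gives our main result.

\begin{theorem}\label{thm:main}
Fix $n,\ell,R,\eps$, and let $\CC$ be given by~\eqref{eq:C}.
\begin{enumerate}
\item[(a)] There is a deterministic method, whose only parameters are $\x_0,n,\ell,R,\eps$, with the following property. On every problem satisfying Assumptions~\ref{as:f} and~\ref{as:r}, its best point is an $\eps$-solution after a cost of $\tO(n+\CC(\omega_f))$.
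\item[(b)] Let $\omega:(0,\infty)\to[0,\ell]$ be nondecreasing, and let $d\ge9(W+n)$. Suppose that a deterministic method returns an $\eps$-solution at cost at most $W$ on every problem in $\br^d$ that satisfies Assumption~\ref{as:f} with $r=0$ and $\omega_f\le\omega$. Then
\[
\CC(\omega)=O\big((W+n)\log^{2/3}(2W+2n)\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:classes}
For $M$-quasi-self-concordant functions, and for Hessians that are H\"older with constant $\rho$ and exponent $\alpha\in(0,1]$, part (a) gives respectively
\[
\tO\big(n+n^{1/3}(MR)^{2/3}\big)
\qquad\text{and}\qquad
\tO\Big(n+n^{\frac{\alpha}{4+3\alpha}}\big(\rho R^{2+\alpha}/\eps\big)^{\frac2{4+3\alpha}}\Big).
\]
Letting $s\to\infty$ in~\eqref{eq:C} shows that the second term of each bound can be capped by the first-order bound $R\sqrt{\ell/\eps}$. With this cap, both bounds are tight in the sense of part (b), within these two classes themselves. This is verified at the end of the appendix. The case $\alpha=1$ recovers the exponents of~\cite{ZCLZ}.
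\end{remark}

\section{Applications}\label{sec:app}
We apply the bounds to the two models tested in~\cite{AHL}; we report no numerical experiments. There are $m$ samples $(\ba_i,y_i)$, the penalty weight is $\kappa\ge0$, and $\x_0=\mathbf 0$. We put $M=\max_i\|\ba_i\|$ and assume that a minimizer of norm at most $R$ exists. If $f(\x)=\frac1m\sum_i\phi_i(\ba_i^\top\x)$ and each $\log\phi_i''$ is $1$-Lipschitz, then $f$ is $M$-quasi-self-concordant, as one sees term by term.

\subsection{$\ell_1$-regularized Poisson regression}
Here $y_i\ge0$ and
\[
F(\x)=\frac1m\sum_{i=1}^m\big(e^{\ba_i^\top\x}-y_i\ba_i^\top\x\big)+\kappa\|\x\|_1 .
\]
The Hessian is unbounded, so we truncate it. Let $Y=1+\max_iy_i$ and $\bar t=\log(9mY^2)$. For $t\ge\bar t$, replace $e^t$ by its second-order Taylor polynomial at $\bar t$. Call the new losses $\phi_i$ and the new objective $\widehat F$, so that $\widehat F\le F$. Since $\phi_i''(t)=e^{\min\{t,\bar t\}}$, the smooth part of $\widehat F$ is $M$-quasi-self-concordant, with $\ell=9mY^2M^2$.

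The truncation does not affect the solutions. Each $\phi_i$ is at least $-Y^2$ and is increasing beyond $\bar t$. Also $\phi_i(\bar t)\ge6mY^2$, because $\bar t\le e^{\bar t/2}$. Hence $\widehat F(\x)\ge5$ whenever some $\ba_i^\top\x$ exceeds $\bar t$, whereas $\widehat F(\mathbf 0)=1$. Thus $F$ and $\widehat F$ have the same minimizers, and for $\eps\le1$ every $\eps$-solution of $\widehat F$ is one of $F$. By Theorem~\ref{thm:few}, $O(\log(2+mYMR/\eps))$ Hessians and $\tO(1+MR)$ gradients suffice.

\subsection{$\ell_1$-regularized logistic regression}
Here $y_i\in\{-1,1\}$ and
\[
F(\x)=\frac1m\sum_{i=1}^m\log\big(1+e^{-y_i\ba_i^\top\x}\big)+\kappa\|\x\|_1 .
\]
The smooth part is $M$-quasi-self-concordant with $\ell=M^2/4$. The upper bounds apply directly, with no condition on the rank or conditioning of the data.

When $\kappa=0$, a scaled proximal mapping is a pair of triangular solves, and we can count arithmetic operations. Take $m\ge d$ and classical dense linear algebra. A gradient and a solve cost $O(md)$ operations. A Hessian and its factorization cost $O(md^2)$. Remark~\ref{rem:classes} with $n=d$ gives a total of
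\[
\tO\big(md^2+md^{4/3}(MR)^{2/3}\big).
\]
In the same model, the accelerated methods of~\cite{Ball,Doikov} have the term $md^2(MR)^{2/3}$ in place of the second one. In particular, if $MR\le d$, then high-accuracy logistic regression costs no more than one dense least-squares solve, up to logarithms.

\section{Conclusions}\label{sec:concl}
Up to logarithmic factors, the deterministic trade-off between gradients and Hessians in high dimension is given by the single expression~\eqref{eq:C}, for every stability modulus. Convexity keeps an old Hessian useful far beyond the region in which it approximates the current one. We have not determined the exact logarithmic factors, and our lower bound does not cover randomized methods. The scaled proximal mapping is treated as an oracle, and a practical implementation would need much smaller constants than those in Algorithm~\ref{alg:cycle}.

\appendix
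\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm:few}}
We repeatedly use the following identity for a $C^2$ function $\phi$, in which the weight $1-|t|$ has total mass one:
\begin{equation}\label{eq:second}
\phi(\x+\bu)+\phi(\x-\bu)-2\phi(\x)=\int_{-1}^1(1-|t|)\,\bu^\top\nabla^2\phi(\x+t\bu)\bu\,dt .
\end{equation}
In the first two lemmas, $f$ is convex and satisfies~\eqref{eq:stable}, $0<\sigma\le s$, and $E$ is a nonnegative function that differs from $f$ by an affine function.

\begin{lemma}\label{lem:three}
For all $\ba,\bb\in\br^d$, the point $\y=(\ba+2\bb)/3$ satisfies
\[
\nabla^2f(\y)\preceq27\nabla^2f(\ba)+\Big(10\nu+\frac{18E(\ba)+36E(\bb)}{\sigma^2}\Big)I .
\]
\end{lemma}
\begin{proof}
Let $\|\bu\|=\sigma/3$. Since $\y\pm\bu=\frac13(\ba\pm3\bu)+\frac23\bb$, convexity gives
\[
E(\y+\bu)+E(\y-\bu)\le\tfrac13\big(E(\ba+3\bu)+E(\ba-3\bu)\big)+\tfrac43E(\bb).
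\]
By~\eqref{eq:second},~\eqref{eq:stable} and $E(\y)\ge0$,
\begin{align*}
E(\y+\bu)+E(\y-\bu)&\ge\tfrac13\bu^\top(\nabla^2f(\y)-\nu I)\bu,\\
E(\ba+3\bu)+E(\ba-3\bu)&\le2E(\ba)+9\bu^\top(3\nabla^2f(\ba)+\nu I)\bu .
\end{align*}
Therefore $\bu^\top\nabla^2f(\y)\bu\le27\bu^\top\nabla^2f(\ba)\bu+10\nu\|\bu\|^2+2E(\ba)+4E(\bb)$. Divide by $\|\bu\|^2=\sigma^2/9$.
\end{proof}

\begin{lemma}\label{lem:avg}
Fix $\w$, and with the nodes and weights~\eqref{eq:nodes} define
\[
G(\x)=\sum_{j=1}^J\frac{\pi_j}{c_j}E(\w+c_j(\x-\w)).
\]
Then $G$ is convex and nonnegative. If $\|\x-\w\|\le2^J\sigma$, then with $C_0=4000$,
\[
\nabla^2G(\x)\preceq C_0\Big(\nabla^2f(\w)+\Big(\nu+\frac{E(\w)+G(\x)}{\sigma^2}\Big)I\Big).
\]
\end{lemma}
\begin{proof}
Convexity and nonnegativity are inherited from $E$. Put $\y_0=\w$, $\y_j=\w+c_j(\x-\w)$ and $\Sigma=\sum_{j=1}^J\pi_j\nabla^2f(\y_j)$. Since $c_j\le1$, we have $\nabla^2G(\x)\preceq\Sigma$ and $\sum_j\pi_jE(\y_j)\le G(\x)$.

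For $1\le j<J$ we have $\y_j=(\y_{j-1}+2\y_{j+1})/3$, so Lemma~\ref{lem:three} bounds $\nabla^2f(\y_j)$. For $j=J$ we have $\|\y_J-\y_{J-1}\|\le\sigma$, so $\nabla^2f(\y_J)\preceq3\nabla^2f(\y_{J-1})+\nu I$. Multiply these bounds by $\pi_j$ and add them. Using $\pi_{j+1}=\pi_j/54$ and $\pi_1\le1$, we get
\[
\Sigma\preceq27\nabla^2f(\w)+\tfrac12\Sigma+\Big(10\nu+\frac{18E(\w)+(\frac{18}{54}+36\cdot54)G(\x)}{\sigma^2}\Big)I .
\]
Subtract $\frac12\Sigma$ and multiply by two.
\end{proof}

\begin{lemma}\label{lem:cycle}
If $\varrho>0$ and $P_\lambda(\w)-\min P_\lambda\le\lambda\varrho^2$, then the output $\w^+$ of Algorithm~\ref{alg:cycle} satisfies $P_\lambda(\w^+)-\min P_\lambda\le\frac34\lambda\varrho^2$.
\end{lemma}
\begin{proof}
Write $\p=\p_\lambda$, $\delta=\lambda\varrho^2$ and $\sigma=\varrho/\tau$. Then
\[
\sigma\le\min\{s,\varrho\},\qquad \nu\le\lambda\tau^2=\delta/\sigma^2,\qquad B=H+(\delta/\sigma^2)I .
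\]
Define $E(\x)=f(\x)-f(\p)-\nabla f(\p)^\top(\x-\p)\ge0$ and $\Psi=P_\lambda-P_\lambda(\p)-E$. The function $\Psi$ equals $r(\x)+\frac\lambda2\|\x-\z\|^2+\nabla f(\p)^\top\x$ up to a constant. By the optimality of $\p$, it is minimized at $\p$, and so $\Psi(\x)\ge\frac\lambda2\|\x-\p\|^2$. In particular $E(\w)\le\delta$ and $\|\w-\p\|\le\sqrt2\varrho$.

Let $G$ be as in Lemma~\ref{lem:avg}, and put $\Phi=G+\Psi\ge0$ and $\bar c=E(\w)\sum_j\pi_j(1/c_j-1)\in[0,\delta]$. By direct evaluation at $\w$, and by convexity of $E$ together with $E(\p)=0$,
\begin{equation}\label{eq:ends}
\Phi(\w)-\bar c=P_\lambda(\w)-P_\lambda(\p)\le\delta,\qquad\Phi(\p)\le\bar c .
\end{equation}

\emph{Step 1: the initial distance.} Let $\bu=\w-\p$. Taylor's formula gives $E(\w)=\int_0^1t\,\bu^\top\nabla^2f(\w-t\bu)\bu\,dt$. For $t\le1/(2\tau)$ the point $\w-t\bu$ is within $\sigma$ of $\w$. Restricting the integral to this range and using~\eqref{eq:stable} yields
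\[
\delta\ge\frac{\bu^\top(\nabla^2f(\w)-\nu I)\bu}{24\tau^2}.
\]
Since $\nu\|\bu\|^2\le\lambda\tau^2\|\bu\|^2\le2\tau^2\delta$, we obtain $\bu^\top H\bu\le52\tau^2\delta$ and $\|\w-\p\|_B^2\le54\tau^2\delta$. As $\theta\le6\cdot10^{-5}/\tau$, it follows that
\begin{equation}\label{eq:b0}
\tfrac12\theta^2L\|\w-\p\|_B^2\le\delta .
\end{equation}

\emph{Step 2: smoothness near a sublevel set of $\Phi$.} Let $\eta=(2C_0)^{-1/2}$, so that $L=500/\eta^2$. Suppose that $\Phi(\x)\le9\delta$, and let $\mathcal B(\x)=\{\y:\|\y-\x\|_B\le\eta\sqrt\delta\}$. Every $\y\in\mathcal B(\x)$ satisfies
\[
\|\y-\w\|\le\eta\sigma+\sqrt{18}\varrho+\sqrt2\varrho\le6\varrho\le2^J\sigma .
\]
Lemma~\ref{lem:avg} thus gives $\nabla^2G(\y)\preceq C_0(2+G(\y)/\delta)B$. Let $\bar G$ be the maximum of $G$ on $\mathcal B(\x)$. By~\eqref{eq:second} and $G\ge0$,
\[
\bar G\le2G(\x)+C_0(2+\bar G/\delta)\eta^2\delta\le19\delta+\bar G/2 .
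\]
Hence $\bar G\le38\delta$, and
\begin{equation}\label{eq:smooth}
\nabla^2G\preceq40C_0B\preceq LB\quad\text{on }\mathcal B(\x).
\end{equation}
If $\|\y-\x\|_B$ and $\|\bu\|_B$ are at most $\eta\sqrt\delta/2$, then $\nabla G(\y)^\top\bu\le G(\y+\bu)-G(\y)\le38\delta$. Consequently
\begin{equation}\label{eq:grad}
\|\nabla G(\y)\|_{B^{-1}}\le76\sqrt\delta/\eta\quad\text{if }\|\y-\x\|_B\le\eta\sqrt\delta/2 .
\end{equation}

\emph{Step 3: the iterates stay in this region.} Put $a_t=\Phi(\x_t)-\bar c\ge-\delta$ and $b_t=\frac12\theta^2L\|\bv_t-\p\|_B^2$. We show by induction that, for $0\le t<T$,
\begin{equation}\label{eq:rec}
a_{t+1}+b_{t+1}\le(1-\theta)a_t+b_t .
\end{equation}
Assume~\eqref{eq:rec} for all earlier indices. By~\eqref{eq:ends} and~\eqref{eq:b0}, $a_i+b_i\le(2+\theta i)\delta\le8\delta$ for $i\le t$. Thus $\Phi(\x_i)+b_i\le9\delta$, and
\[
\theta\|\bv_i-\p\|_B\le\sqrt{18\delta/L}\le\eta\sqrt\delta/5\qquad(i\le t).
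\]
The point $\x_t$ is a convex combination of $\bv_0,\dots,\bv_t$, so it obeys the same bound. Hence $\|\bu_t-\x_t\|_B=\theta\|\bv_t-\x_t\|_B\le2\eta\sqrt\delta/5$, and~\eqref{eq:grad} applies at $\bu_t$.

We have $\nabla G(\bu_t)=\g_t-\nabla f(\p)$. Therefore $\bv_{t+1}$ minimizes $l+\Psi+\frac{\theta L}2\|\cdot-\bv_t\|_B^2$, where $l$ is the linearization of $G$ at $\bu_t$. The proximal mapping of $\Psi$ in the metric $\theta LB$ is nonexpansive in $\|\cdot\|_B$ and fixes $\p$. This gives
\[
\theta\|\bv_{t+1}-\p\|_B\le\theta\|\bv_t-\p\|_B+\|\nabla G(\bu_t)\|_{B^{-1}}/L\le2\eta\sqrt\delta/5 .
\]
So $\|\x_{t+1}-\x_t\|_B\le3\eta\sqrt\delta/5$, and both $\bu_t$ and $\x_{t+1}$ lie in $\mathcal B(\x_t)$.

Now use~\eqref{eq:smooth}, the identity $\x_{t+1}-\bu_t=\theta(\bv_{t+1}-\bv_t)$ and the convexity of $\Psi$. Then use $l\le G$ and the strong convexity of the function minimized by $\bv_{t+1}$:
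\begin{align*}
\Phi(\x_{t+1})&\le(1-\theta)(l+\Psi)(\x_t)+\theta\Big((l+\Psi)(\bv_{t+1})+\tfrac{\theta L}2\|\bv_{t+1}-\bv_t\|_B^2\Big)\\
&\le(1-\theta)\Phi(\x_t)+\theta\Phi(\p)+b_t-b_{t+1}.
\end{align*}
Since $\Phi(\p)\le\bar c$, this proves~\eqref{eq:rec}.

\emph{Step 4: the output.} Summing~\eqref{eq:rec} gives $\theta\sum_{t<T}a_t\le a_0+b_0-a_T\le3\delta$. Since $\theta T=6$, convexity yields $\Phi(\bar\x)-\bar c\le\delta/2$. Difference quotients of $E$ along a ray are nondecreasing and $c_j\ge1/2$, so $E(\w^+)-E(\w)\le\frac12(G(\bar\x)-G(\w))$. Also $\Psi(\w^+)-\Psi(\w)\le\frac12(\Psi(\bar\x)-\Psi(\w))$. Adding these and using~\eqref{eq:ends},
\[
P_\lambda(\w^+)-P_\lambda(\p)\le\tfrac12\big(P_\lambda(\w)-P_\lambda(\p)\big)+\tfrac12\big(\Phi(\bar\x)-\bar c\big)\le\tfrac34\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cont}
The output of Algorithm~\ref{alg:cont} satisfies
\begin{equation}\label{eq:MS}
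\g\in\partial F(\x),\qquad\|\g+\lambda(\x-\z)\|\le\tfrac\lambda2\|\x-\z\| .
\end{equation}
If $\lambda<4\ell$, then also $D_\lambda\le2\|\x-\z\|$ and $P_\lambda(\x)-\min P_\lambda\le\lambda D_\lambda^2/32$. In that case at most $25h$ cycles are run, each with $\tau\le1+6D_\lambda/s+\sqrt{\nu/\lambda}$.
\end{lemma}
\begin{proof}
Up to a constant, the function minimized by $S_\mu(\w)$ lies between $P_\mu$ and $P_\mu+\frac\ell2\|\cdot-\w\|^2$, and it is $\ell$-strongly convex. Hence
\begin{equation}\label{eq:pg}
P_\mu(S_\mu(\w))-P_\mu(\p_\mu)+\tfrac\ell2\|S_\mu(\w)-\p_\mu\|^2\le\tfrac\ell2\|\w-\p_\mu\|^2 .
\end{equation}
This also holds for $\mu=0$, with $\p_0=\x^*$. The optimality condition for $\x=S_\lambda(\w)$ says that $\g\in\partial F(\x)$, and $0\preceq\nabla^2f\preceq\ell I$ gives
\begin{equation}\label{eq:res}
\|\g+\lambda(\x-\z)\|\le\ell\|\x-\w\| .
\end{equation}
If $\lambda\ge4\ell$, then $\w=\z$ and~\eqref{eq:MS} follows. From now on let $\lambda<4\ell$.

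Let $0<\mu'<\mu$. Monotonicity of $\partial F$ at $\p_\mu$ and $\p_{\mu'}$, with the Cauchy--Schwarz inequality, gives $(\mu D_\mu-\mu'D_{\mu'})(D_\mu-D_{\mu'})\le0$. Therefore
\begin{equation}\label{eq:D}
D_\mu\le D_{\mu'}\le(\mu/\mu')D_\mu .
\end{equation}
We claim that, initially and after each pass through the loop,
\begin{equation}\label{eq:inv}
P_\mu(\w)-\min P_\mu\le\mu D_\mu^2/8 .
\end{equation}
By strong convexity,~\eqref{eq:inv} implies $\|\w-\p_\mu\|\le D_\mu/2$, and so $D_\mu/2\le\|\w-\z\|\le3D_\mu/2$. For $\mu=4\ell$, the claim follows from~\eqref{eq:pg}. If $\w=\z$ at this point, then $D_\mu=0$, so $\z$ minimizes $F$ and all assertions hold. Otherwise all the distances $D_\mu$ are positive.

Consider a pass that changes $\mu$ to $\mu'\in[\mu/2,\mu)$. By~\eqref{eq:D}, the value $\varrho=4\|\w-\z\|$ lies in $[D_{\mu'},6D_{\mu'}]$. Moreover,
\[
P_{\mu'}(\w)\le P_\mu(\w)\le P_\mu(\p_{\mu'})+\frac{\mu D_\mu^2}8
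=\min P_{\mu'}+\frac{\mu-\mu'}2D_{\mu'}^2+\frac{\mu D_\mu^2}8\le\min P_{\mu'}+\mu'\varrho^2 .
\]
Lemma~\ref{lem:cycle} therefore applies to every cycle of the pass. Twenty cycles restore~\eqref{eq:inv}, because $36(3/4)^{20}\le1/8$. The bound on $\tau$ follows from $\varrho\le6D_{\mu'}\le6D_\lambda$ and $\mu'\ge\lambda$.

In the last pass $\mu'=\lambda$, and the $5h$ extra cycles multiply the bound~\eqref{eq:inv} by $(3/4)^{5h}\le4^{-h}$. Thus $\|\w-\p_\lambda\|\le2^{-h-1}D_\lambda\le\lambda D_\lambda/(8\ell)$. By~\eqref{eq:pg}, the distance $\|\x-\p_\lambda\|$ obeys the same bound, and $P_\lambda(\x)-\min P_\lambda\le\lambda D_\lambda^2/32$. Hence $\|\x-\z\|\ge D_\lambda/2$ and $\ell\|\x-\w\|\le\lambda D_\lambda/4$. With~\eqref{eq:res}, this gives~\eqref{eq:MS}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:few}:} Here $\lambda\le\ell$ and $h=\Lambda$. From $F(\x^*)+\frac\lambda2D_\lambda^2\le\min P_\lambda\le F(\x^*)+\frac\lambda2R^2$ we get $D_\lambda\le R$. Lemma~\ref{lem:cont} gives
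\[
F(\x)\le P_\lambda(\x)\le F(\x^*)+\lambda R^2/2+\lambda R^2/32\le F(\x^*)+\eps .
\]
There are at most $25\Lambda$ cycles, each with $\tau\le6\Gamma$. A cycle uses one Hessian, $O(\tau)$ proximal mappings and $O(\tau\log(2\tau))$ gradients. \qed

\subsection{Proof of Theorem~\ref{thm:trade}}
Let $V_t=A_t(F(\x_t)-F(\x^*))+\frac12\|\bv_t-\x^*\|^2$. By~\eqref{eq:pg} with $\mu=0$, we have $V_1\le R^2$. Write $a=A_{t+1}-A_t=A_{t+1}/k$, $\g=\g_{t+1}$ and $\Delta_t=\|\x_{t+1}-\z_t\|$. Note that $A_{t+1}\z_t=A_t\x_t+a\bv_t$ and $a^2=A_{t+1}/\lambda_t$. By~\eqref{eq:MS},
\begin{align*}
V_{t+1}-V_t&\le A_t\g^\top(\x_{t+1}-\x_t)+a\g^\top(\x_{t+1}-\x^*)-a\g^\top(\bv_t-\x^*)+\tfrac{a^2}2\|\g\|^2\\
&=A_{t+1}\Big(\g^\top(\x_{t+1}-\z_t)+\frac{\|\g\|^2}{2\lambda_t}\Big)\\
&=\frac{A_{t+1}}{2\lambda_t}\Big(\|\g+\lambda_t(\x_{t+1}-\z_t)\|^2-\lambda_t^2\Delta_t^2\Big)\ \le\ -\tfrac38k^2\Delta_t^2 .
\end{align*}
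Thus $V_t\le R^2$ throughout, so the output is an $\eps$-solution. It also follows that $\sum_t\Delta_t^2\le3R^2/k^2$.

Since $A_{t+1}\ge e^{1/k}A_t$, there are at most $k\Lambda$ iterations. In each of them $A_{t+1}\le2R^2/\eps$, so $\lambda_t\ge\eps/R^2$. By Lemma~\ref{lem:cont}, iteration $t$ runs at most $25\Lambda$ cycles, which proves the bound on the Hessians. Each of these cycles has
\[
\tau\le\tau_t:=1+12\Delta_t/s+\sqrt{\nu/\lambda_t}.
\]
The Cauchy--Schwarz inequality gives $\sum_t\Delta_t\le R\sqrt{3\Lambda/k}$. Summing a geometric series gives
\[
\sum_t\sqrt{\nu/\lambda_t}=\frac{\sqrt\nu}k\sum_t\sqrt{A_{t+1}}\le\frac{R\sqrt{2\nu/\eps}}{k(1-\sqrt{1-1/k})}\le3R\sqrt{\nu/\eps}.
\]
Hence $\sum_t\tau_t=O(\Lambda\Gamma_k)$. Since $\Delta_t\le\sqrt3R/k$, also $\max_t\tau_t=O(\Gamma_k)$. Iteration $t$ uses $O(\Lambda\tau_t)$ proximal mappings and $O(\Lambda\tau_t\log(2\tau_t))$ gradients. Summing over $t$ completes the proof. \qed

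\subsection{Proof of Theorem~\ref{thm:lower}}
For an integer $\gamma\ge2$, define $\chi$ on $[0,\infty)$ by $\chi(0)=\chi'(0)=0$ and $\chi''(t)=\min\{t,1\}^\gamma$. This function is convex and increasing, and $\chi(2)\ge1/2$.

\begin{lemma}\label{lem:radial}
The function $\psi(\bu)=\chi(\|\bu\|)$ is $C^2$, with $0\preceq\nabla^2\psi\preceq I$ and $\nabla^2\psi(\mathbf 0)=0$. Fix $\bv$ and let $\varphi(\bu)=\bv^\top\nabla^2\psi(\bu)\bv$. Whenever $\|\bu\|\notin\{0,1\}$,
\[
\|\nabla\varphi(\bu)\|\le4\gamma\big(\varphi(\bu)+2^{-\gamma}\|\bv\|^2\big).
\]
\end{lemma}
\begin{proof}
Let $t=\|\bu\|>0$ and $\e=\bu/t$. Then $\nabla^2\psi(\bu)=\xi I+\zeta\e\e^\top$, where $\xi=\chi'(t)/t$ and $\zeta=\chi''(t)-\xi$. Explicitly,
\[
\xi=\frac{t^\gamma}{\gamma+1},\quad\zeta=\gamma\xi\quad(t\le1),\qquad\qquad
\zeta=\frac\gamma{(\gamma+1)t},\quad\xi=1-\zeta\quad(t\ge1).
\]
In both ranges $0\le\zeta\le\gamma\xi$ and $\xi+\zeta=\min\{t,1\}^\gamma$, which gives the first assertions. For $t\ne1$ we also have $|\xi'|\le\gamma\xi/t$ and $|\zeta'|\le\gamma\zeta/t$. Differentiating $\varphi=\xi\|\bv\|^2+\zeta(\e^\top\bv)^2$ therefore yields
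\[
\|\nabla\varphi\|\le\frac{\gamma\varphi}t+\frac{2\zeta|\e^\top\bv|\,\|\bv\|}t\le\frac{(\gamma+\sqrt\gamma)\varphi}t\le\frac{2\gamma\varphi}t .
\]
For $t\ge1/2$ this is at most $4\gamma\varphi$. For $t<1/2$ it is at most $2\gamma t^{\gamma-1}\|\bv\|^2\le4\gamma2^{-\gamma}\|\bv\|^2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:} Put $b=\lceil N/K\rceil\le2N/K$ and $q=2K+1\le3K$, and define
\[
Q=qb\le6N,\qquad a=2q\sqrt b,\qquad R_0=a\sqrt Q\le21N\sqrt K,\qquad\gamma=\lceil\log_2(4R_0^2)\rceil\le12\log_2(2N).
\]
Let $\e_1,\dots,\e_Q\in\br^d$ be orthonormal vectors, to be chosen below. Set $y_0=a$, $y_i=\e_i^\top\x$ and $u_i=y_{i-1}-y_i$ for $1\le i\le Q$. Split $(u_1,\dots,u_Q)$ into $q$ consecutive blocks $\bu^{(1)},\dots,\bu^{(q)}$ of length $b$, and define
\[
f_0(\x)=\sum_{j=1}^q\psi(\bu^{(j)})+2^{1-\gamma}\|\x\|^2 .
\]

\emph{Regularity.} Let $U_j$ be the linear part of the map $\x\mapsto\bu^{(j)}$. Then $\sum_j\|U_j\bv\|^2\le4\|\bv\|^2$, so $0\prec\nabla^2f_0\preceq5I$. Fix $\bv\ne\mathbf 0$ and consider
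\[
\bv^\top\nabla^2f_0(\x)\bv=\sum_j(U_j\bv)^\top\nabla^2\psi(\bu^{(j)})(U_j\bv)+2^{2-\gamma}\|\bv\|^2
\]
as $\x$ moves along a line at unit speed. Each $\bu^{(j)}$ is either constant or moves at speed at most $2$. By Lemma~\ref{lem:radial}, outside finitely many points, the derivative of this continuous quantity is at most $8\gamma$ times the quantity itself in absolute value. Hence $f_0$ is $8\gamma$-quasi-self-concordant.

\emph{The gap.} At $\x=a\sum_i\e_i$ all the $u_i$ vanish, so $\min f_0\le2^{1-\gamma}R_0^2\le1/2$. Since $f_0(\x)\ge2^{1-\gamma}\|\x\|^2$, the minimizer has norm at most $R_0$. If $y_Q=0$, then $\sum_iu_i=a$, and so $\sum_j\|\bu^{(j)}\|\ge a/\sqrt b=2q$. Jensen's inequality gives $f_0(\x)\ge q\chi(2)\ge q/2$. Thus
\begin{equation}\label{eq:gap}
\e_Q^\top\x=0\quad\Longrightarrow\quad f_0(\x)-\min f_0\ge K .
\end{equation}

\emph{The adversary.} Suppose that $\e_1,\dots,\e_m$ have been fixed when the method queries $\x$. We fix one more vector if the query is for $(f_0,\nabla f_0)$, and $b$ more if it is for the Hessian. Every new vector is chosen orthogonal to the earlier vectors and to all queries so far, including $\x$.

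Whatever happens later, we then have $y_i=0$ for $i>m$ and $u_i=0$ for $i>m+1$ at $\x$. Since $\nabla\psi(\bu)$ is a multiple of $\bu$, the value and gradient of $f_0$ at $\x$ are determined by $\e_1,\dots,\e_{m+1}$. Since $\nabla^2\psi(\mathbf 0)=0$, only blocks containing an index at most $m+1$ contribute to the Hessian. The Hessian is thus determined by $\e_1,\dots,\e_{m+b}$. So every answer is consistent with all later choices.

When the method stops, at most $N+Kb\le2Kb<Q$ vectors have been fixed. We choose the rest orthogonal to its output as well. All the choices are possible because $Q+N+K+1\le9N\le d$. The output then satisfies the hypothesis of~\eqref{eq:gap}.

\emph{Scaling.} Run this argument, with queries and answers rescaled, for
\[
f(\x)=\frac{\nu R^2}{5R_0^2}\,f_0(R_0\x/R).
\]
Its Hessian is at most $\nu I$, and its minimizer has norm at most $R$. It is quasi-self-concordant with constant $8\gamma R_0/R\le M$. The error of the output is at least $\nu R^2K/(5R_0^2)\ge\nu R^2/(2205N^2)$. \qed

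\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Part (a).} For $i=0,1,2,\dots$, put $W_i=2^in$ and run Algorithm~\ref{alg:acc} from $\x_0$ with
\[
k=2^{i+1},\qquad s=R\sqrt n\,W_i^{-3/2},\qquad\nu=\eps W_i^2/R^2 .
\]
Then $nk=2W_i$ and $\Gamma_k\le4W_i$. If $\nu\ge\omega_f(s)$, Theorem~\ref{thm:trade} shows that the run returns an $\eps$-solution at cost at most $C\Lambda^2W_i\log(2W_i)$, for an absolute constant $C$. We abandon any run that would exceed this cost or call a cycle with $\varrho=0$. We evaluate $F$ at the output of each completed run and keep the best point.

Suppose that $W_i>\CC(\omega_f)$. Then there is $s'$ for which both terms in~\eqref{eq:C} are less than $W_i$. This means that $s'>s$ and $\omega_f(s')<\nu$. By monotonicity $\omega_f(s)\le\nu$, so run $i$ succeeds. The first such run has $W_i\le\max\{n,2\CC(\omega_f)\}$, and the budgets grow geometrically. This proves (a).

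\emph{Part (b).} By translation, take $\x_0=\mathbf 0$. Put $N=\lfloor W+n\rfloor$ and $K=\lfloor(W+n)/n\rfloor$. Then $N\ge K\ge1$, and a method of cost at most $W$ stays within these query counts. Let $M$ be as in Theorem~\ref{thm:lower}, and put $s=1/M$ and $\nu=\omega(s)$. Then
\begin{equation}\label{eq:first}
n^{1/3}(R/s)^{2/3}=O\big((nKN^2)^{1/3}\log^{2/3}(2N)\big)=O\big((W+n)\log^{2/3}(2N)\big).
\end{equation}
If $\nu=0$, we are done. Otherwise let $f$ be the function given by Theorem~\ref{thm:lower}. For $t\le s$ we have $\omega_f(t)=0$, because $e\le3$. For $t>s$ we have $\omega_f(t)\le\nu\le\omega(t)$. Also $\nabla^2f\preceq\nu I\preceq\ell I$. So $f$ belongs to the class, and the method must solve it. This forces $\eps\ge\nu R^2/(2300N^2)$, that is, $R\sqrt{\omega(s)/\eps}\le48N$. Adding this to~\eqref{eq:first} proves (b). \qed

\medskip
It remains to verify the tightness claimed in Remark~\ref{rem:classes}. Keep $N$, $K$, $M$ and $s=1/M$ as in part (b).

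Consider first the class of $M'$-quasi-self-concordant functions. If $M'<M$, then~\eqref{eq:first} bounds $n^{1/3}(M'R)^{2/3}$. If $M'\ge M$, the hard function with $\nu=\ell$ belongs to the class, and so $R\sqrt{\ell/\eps}\le48N$.

For the H\"older class, apply the proof of (b) to $\omega(t)=\min\{\ell,\rho t^\alpha\}$. For a unit vector $\bv$, the function $\bv^\top\nabla^2f(\cdot)\bv$ takes values in $(0,\nu]$ and has a $(1/s)$-Lipschitz logarithm. Hence
\[
\|\nabla^2f(\x)-\nabla^2f(\y)\|\le\nu\min\{1,\|\x-\y\|/s\}\le\rho\|\x-\y\|^\alpha ,
\]
so the hard function belongs to this class as well.

\begin{thebibliography}{99}\small
\bibitem{ABSZ} D. Adil, B. Bullins, A. Sidford and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
\bibitem{AHL} I. Adler, Z. T. Hu and T. Lin. New proximal Newton-type methods for convex optimization. arXiv preprint, July 2020.
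\bibitem{ASS} Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178:327--360, 2019.
\bibitem{AT} A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.}, 16:697--725, 2006.
\bibitem{Bach} F. Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 4:384--414, 2010.
\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.
\bibitem{BCLL} S. Bubeck, M. B. Cohen, Y. T. Lee and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In \emph{STOC}, 2018.
\bibitem{Ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.
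\bibitem{CLLLZ} L. Chen, C. Liu, L. Luo, J. C. S. Lui and J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.
\bibitem{CLLZ} L. Chen, C. Liu, L. Luo and J. Zhang. Faster Newton methods for convex and nonconvex optimization in gradient complexity. In \emph{COLT}, 2026.
\bibitem{Doikov} N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.
\bibitem{DCJ} N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. In \emph{ICML}, 2023.
\bibitem{KSJ} S. P. Karimireddy, S. U. Stich and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
\bibitem{LSS} J. D. Lee, Y. Sun and M. A. Saunders. Proximal Newton-type methods for minimizing composite functions. \emph{SIAM J. Optim.}, 24:1420--1443, 2014.
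\bibitem{MBR} U. Marteau-Ferey, F. Bach and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. In \emph{NeurIPS}, 2019.
\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23:1092--1125, 2013.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Sham} V. E. Shamanskii. A modification of Newton's method. \emph{Ukrainian Math. J.}, 19:118--122, 1967.
\bibitem{Tseng} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem{ZCLZ} X. Zhang, L. Chen, C. Liu and J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.
\end{thebibliography}

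\end{document}
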